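\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Cube-Root Law for Deadlocks in Round-Robin Predictive Control of Point Agents with Prescribed Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether connectivity maintenance alone can stall a team of agents that plan in turn. We consider $N$ single-integrator point agents in $\mathbb{R}^n$, without obstacles, collision constraints or disturbances. Each agent steers to its own goal by predictive control with isotropic quadratic costs and no terminal set, and must stay within range of the latest plans of prescribed neighbors. Let $\gamma$ be the largest distance between the goals of two neighbors, divided by the smallest range. We prove that the team converges from every initial configuration that respects the links whenever $\gamma\le\frac12N^{-1/3}$. For $n\ge2$ the exponent $1/3$ is optimal, even if the ranges must agree within a fixed positive relative tolerance. We also obtain thresholds in terms of the diameter and the width of the neighbor graph, which are optimal in the same sense. Finally, for $n\ge2$ and arbitrarily small $\gamma$, we construct deadlocked teams with identical ranges in which the neighbors are exactly the initially sensed pairs. The deadlocks are exact equilibria; we do not claim that they attract nearby trajectories.
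\end{abstract}

\begin{IEEEkeywords}
Multi-Agent Systems, Decentralized Control, Model Predictive Control, Connectivity Maintenance, Deadlock, Martingales.
\end{IEEEkeywords}

\section{Introduction}

In \emph{multi-agent navigation}, each member of a team has its own destination but must remain close enough to some of the others to communicate with them. A simple way of enforcing such coupled constraints is \emph{round-robin planning}: the agents optimize one at a time, and each treats the plans of the others as fixed. No joint optimization is needed, and no update destroys feasibility.

Filotheou, Nikou and Dimarogonas \cite{source,journal} use this architecture to keep all initially connected agents connected. Their goals only need to be collision-free and to respect the links. Their convergence theorem, however, assumes that the optimal control problems are feasible at time zero, with terminal sets around the goals. The team must therefore start with a compatible plan for essentially the whole journey. This raises the question of whether the round robin can find the way by itself, starting from rest. We study this question when the links are the only state constraints. The feasible set is then convex, and simultaneous straight-line motion solves the task. Any failure is caused by planning in turn.

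Sequential predictive control with coupled constraints and terminal conditions was developed in \cite{richards,mueller}. In \cite{gruene} the terminal conditions are replaced by a controllability assumption. The sequential scheme of \cite{koehler1} uses artificial references \cite{limon} and has no coupled constraints. Its authors note in \cite{koehler2} that such constraints are not easily added, and they handle them there by a joint optimization. For connectivity constraints, \cite{carron} proves convergence when the horizon is long enough to reach the goals, and \cite{geurts} obtains recursive feasibility through local contracts. It is also known that agent-by-agent optimization under coupled constraints can stop at a non-optimal point \cite{stewart}; such points are generalized Nash equilibria \cite{facchinei}. We are not aware of earlier work that determines when range constraints create such equilibria.

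Our contribution is an answer, sharp up to constant factors, for undisturbed single-integrator point agents with isotropic costs. Suppose that the goals of neighbors are at most $\gamma$ times the smallest range apart. We show that a deadlock requires a neighbor graph whose width, diameter and number of vertices are at least
\[
\frac{1-\gamma^2}{4\gamma},\qquad \frac{1-\gamma^2}{2\gamma^2},\qquad \frac{1-\gamma^2}{4\gamma^3},
\]
respectively, and that the team converges if any of these requirements fails (Theorem \ref{thm:conv}). One family of teams in the plane, with prescribed links and nearly equal ranges, attains all three orders (Theorem \ref{thm:sharp}). With identical ranges and the neighbor rule of \cite{source}, we show that no positive $\gamma$ suffices for all team sizes (Theorem \ref{thm:sensed}), but we do not determine the optimal exponent in that case.

The lower bounds come from reading a deadlock as a martingale on the neighbor graph. Harmonic maps are an established tool for estimating the escape of random walks \cite{lee}. Our potential, the mean distance between two independent copies of the martingale, is related to the sum of pairwise distances used for branching programs in \cite{brry}.

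Section \ref{sec:prelim} fixes the notation and Section \ref{sec:problem} states the problem. Section \ref{sec:main} presents the controller and the results, Section \ref{sec:example} works out a six-agent example, and Section \ref{sec:concl} concludes. The technical proofs are collected in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_2$ for the $L^2$ norm of a signal, and $\conv$ for the convex hull. The imaginary unit is $\mathrm{i}$, and $(s)_+=\max\{s,0\}$.

\begin{definition}
The \emph{hop distance} between two vertices of a connected graph is the least number of edges in a path joining them. The \emph{diameter} $D$ is the largest hop distance. The \emph{width} $W$ is the maximum, over all vertices $o$ and integers $l\ge0$, of the number of vertices at hop distance exactly $l$ from $o$.
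\end{definition}

\begin{property}\label{prop:mart} \cite{durrett}
A bounded $\mathbb{R}^n$-valued martingale $(M_t)$ with filtration $(\mathcal F_t)$ converges almost surely. If $\sigma\le\tau$ are almost surely finite stopping times, then $\mathbb{E}[M_\tau\mid\mathcal F_\sigma]=M_\sigma$.
\end{property}

\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}

The agents $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, are points in $\mathbb{R}^n$ with dynamics
\begin{equation}\label{eq:dyn}
\dot x_i=u_i,\qquad \|u_i\|\le\widetilde u_i,
\end{equation}
where $\widetilde u_i>0$. Agent $i$ has a \emph{range} $d_i>0$, which corresponds to the sensing range of \cite{source} less the small margin $\varepsilon$ used there. We put $d=\min_id_i$. A connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, of diameter $D$ and width $W$, prescribes the links to be maintained. The set of neighbors of $i$ is $\mathcal N_i$.

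\begin{definition}
A configuration $x=(x_1,\dots,x_N)$ is \emph{admissible} if
\[
\|x_i-x_j\|\le d_{ij}\triangleq\min\{d_i,d_j\},\qquad\forall\,\{i,j\}\in\mathcal E.
\]
A link is \emph{taut} if equality holds. The set of neighbors joined to $i$ by taut links is $\mathcal T_i(x)$.
\end{definition}

\subsection{Objectives}

Agent $i$ must reach a goal $g_i\in\mathbb{R}^n$ while the configuration stays admissible. Its error is $e_i=x_i-g_i$, and we write $g=(g_1,\dots,g_N)$.

\begin{assumption}\label{ass:goal}
The \emph{goal ratio}
\[
\gamma\triangleq\frac1d\max_{\{i,j\}\in\mathcal E}\|g_i-g_j\|
\]
satisfies $\gamma<1$.
\end{assumption}

This assumption is in force throughout. The admissible configurations form a convex set containing $g$. Hence, from any admissible $x$, the \emph{straight motion} $(1-s)x+sg$, $s\in[0,1]$, accomplishes the task when it is run slowly enough.

\subsection{Problem Statement}

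\begin{problem}\label{problem}
Let the agents \eqref{eq:dyn} start from rest and plan in turn, each minimizing its own cost subject to the latest plans of its neighbors. Determine how small $\gamma$ must be, in terms of the size and shape of $\mathcal G$, to guarantee $x(t)\to g$ from every admissible initial configuration.
\end{problem}

\section{Main Results}\label{sec:main}

\subsection{Decentralized Control Design}\label{sec:design}

Fix a sampling period $h$ and a horizon $T_p$ with $0<h<T_p$, and let $t_k=kh$. A \emph{plan} is a Lipschitz curve $y:[0,T_p]\to\mathbb{R}^n$. Its cost for agent $i$ is
\begin{equation}\label{eq:cost}
J_i(y)=P_i\|y(T_p)-g_i\|^2+\int_0^{T_p}\Big[Q_i\|y(s)-y(T_p)\|^2+R_i\|\dot y(s)\|^2\Big]ds,
\end{equation}
with scalar weights $P_i,R_i>0$ and $Q_i\ge0$. The running error is measured from the end of the plan, as in \cite{limon}. If $Q_i=0$, or if the plan ends at the goal, this is the cost of \cite{source} with scalar weights.

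At time $t_k$ each agent holds an inherited plan $\widehat x_i^k$, starting with the constant plan $\widehat x_i^0\equiv x_i(0)$. In the order $i=1,\dots,N$, agent $i$ replaces it by the solution $\overline x_i^k$ of
\begin{subequations}\label{eq:ocp}
\begin{align}
&\min_y\ J_i(y)\quad\text{subject to:}\\
&y(0)=x_i(t_k),\qquad \|\dot y(s)\|\le\widetilde u_i\ \text{ for almost all } s,\\
&\|y(s)-y_j(s)\|\le d_{ij},\qquad\forall\,j\in\mathcal N_i,\ s\in[0,T_p],
\end{align}
\end{subequations}
where $y_j=\overline x_j^k$ for $j<i$ and $y_j=\widehat x_j^k$ for $j>i$. All agents then follow their new plans for one period and inherit the remainder:
\begin{equation}\label{eq:shift}
x_i(t_k+s)=\overline x_i^k(s),\ \ s\in[0,h],\qquad
\widehat x_i^{k+1}(s)=\overline x_i^k\big(\min\{s+h,T_p\}\big).
\end{equation}
No terminal set is imposed.

\subsection{Deadlocks and Convergence}

\begin{definition}\label{def:deadlock}
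In an admissible configuration $x$, agent $i$ is \emph{blocked} if
\[
x_i\in\conv\big(\{g_i\}\cup\{x_j:j\in\mathcal T_i(x)\}\big).
\]
A \emph{deadlock} is an admissible configuration $x\ne g$ in which every agent is blocked.
\end{definition}

Equivalently, $i$ is blocked if there are numbers $a_i,\pi_{ij}\ge0$ such that
\begin{equation}\label{eq:bary}
x_i=a_ig_i+\sum_{j\in\mathcal T_i(x)}\pi_{ij}x_j,\qquad a_i+\sum_{j\in\mathcal T_i(x)}\pi_{ij}=1.
\end{equation}
Thus, being blocked means that a nontrivial nonnegative combination of the vectors $g_i-x_i$ and $x_j-x_i$, $j\in\mathcal T_i(x)$, vanishes. This is unaffected by rescaling these vectors by positive factors, and it persists when further links are added.

\begin{lemma}\label{lem:blocked}
Let $x$ be admissible. If agent $i$ is blocked, then $x_i$ is the unique point nearest to $g_i$ in the set $\{y:\|y-x_j\|\le d_{ij},\ \forall j\in\mathcal N_i\}$. Otherwise, there is a unit vector $\nu$ with $\langle\nu,g_i-x_i\rangle>0$ and $\langle\nu,x_j-x_i\rangle>0$ for all $j\in\mathcal T_i(x)$.
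\end{lemma}
\begin{proof}
See Appendix \ref{app:blocked}.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $x(0)$ be admissible. Then:
\begin{enumerate}
\item every problem \eqref{eq:ocp} has a unique solution, and $x(t)$ is admissible for all $t\ge0$;
\item if $x(0)$ is a deadlock, then $x(t)=x(0)$ for all $t\ge0$;
\item $\limsup_{t\to\infty}\|e_i(t)\|\le\|e_i(0)\|$ for all $i$, and every accumulation point of $x(t)$ as $t\to\infty$ is either $g$ or a deadlock.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:loop}.
\end{proof}

The team therefore converges from every admissible configuration if and only if it has no deadlock. This property does not depend on the horizon, the weights, the input bounds or the order of the agents. The next lemma shows that, for small $\gamma$, a deadlock must be far from the goal.

\begin{lemma}\label{lem:far}
If $x$ is a deadlock, then $n\ge2$, the graph $\mathcal G$ contains a cycle, and
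\begin{equation}\label{eq:far}
2\gamma\max_i\|e_i\|\ge(1-\gamma^2)\,d.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:far}.
\end{proof}

The main step is an estimate in the opposite direction. The goals may spread over a distance of order $\gamma Nd$, but we show that no error in a deadlock exceeds $2\gamma^2Nd$. Together with two related estimates, this gives the following result.

\begin{lemma}\label{lem:key}
If a deadlock exists, then $1-\gamma^2\le\min\{4W\gamma,\ 2D\gamma^2,\ 4N\gamma^3\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

\begin{theorem}\label{thm:conv}
Consider the point agents \eqref{eq:dyn} under Assumption \ref{ass:goal} and the controller \eqref{eq:cost}--\eqref{eq:shift}, with $x(0)$ admissible. Suppose that at least one of the following holds:
\begin{enumerate}
\item $\min\{4W\gamma,\ 2D\gamma^2,\ 4N\gamma^3\}<1-\gamma^2$, which is the case if $\gamma\le\frac12N^{-1/3}$;
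\item $\mathcal G$ is a tree, or $n=1$;
\item $2\gamma\max_i\|e_i(0)\|<(1-\gamma^2)\,d$.
\end{enumerate}
Then all links are maintained and $x(t)\to g$ as $t\to\infty$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:loop}, the trajectory is admissible and bounded. Any accumulation point other than $g$ is a deadlock whose errors are at most the initial ones. Lemma \ref{lem:key} excludes such a point in the first case, and Lemma \ref{lem:far} does so in the other two. Finally, $\gamma\le\frac12N^{-1/3}$ gives $4N\gamma^3+\gamma^2\le\frac34$.
\end{proof}

The condition on $W$ does not involve $N$, so it covers arbitrarily long convoys of bounded width.

\subsection{Sharpness}

For $m\ge1$ and even $M\ge4$, let $\mathcal H_{m,M}$ be the graph with vertices
\[
(k,l)\in\{0,\dots,m\}\times\mathbb{Z}/M\mathbb{Z},\qquad k+l\ \text{even},
\]
in which $(k,l)$ is joined to $(k+1,l\pm1)$ for $k<m$. This is a square grid on a cylinder. We draw it along rotated copies of a short piece of a logarithmic spiral.

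\begin{lemma}\label{lem:spiral}
For every $\eta>0$ there is $C_0>0$ with the following property. For every sufficiently large even $M$, there are an integer $1\le m\le C_0\sqrt M$, a number $\ell>0$, and points $z_v,g_v\in\mathbb{R}^2$ indexed by the vertices of $\mathcal H_{m,M}$, such that:
\begin{enumerate}
\item each $z_v$ is in the interior of $\conv(\{g_v\}\cup\{z_w:w\text{ adjacent to }v\})$;
\item every edge $\{v,w\}$ satisfies $\ell\le\|z_v-z_w\|\le(1+\eta)\ell$ and $\|g_v-g_w\|\le C_0M^{-1/2}\ell$;
\item the points $z_v$ are distinct, and the segments representing two different edges meet only at a common endpoint, if at all.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:spiral}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $\eta>0$. There is $C=C(\eta)$ such that, for every $\overline\gamma\in(0,1)$, some team with goal ratio $\gamma\le\overline\gamma$ and ranges in $[d,(1+\eta)d]$ has a deadlock and satisfies
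\[
W\le C\,\overline\gamma^{\,-1},\qquad D\le C\,\overline\gamma^{\,-2},\qquad N\le C\,\overline\gamma^{\,-3}.
\]
Its prescribed graph $\mathcal G$ is planar and has maximum degree at most four.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Theorems \ref{thm:conv} and \ref{thm:sharp} answer Problem \ref{problem}. For $n\ge2$, the critical goal ratio has order $N^{-1/3}$ over all teams of at most $N$ agents. It has order $D^{-1/2}$ over all teams of diameter at most $D$, and order $W^{-1}$ over all teams of width at most $W$.

In Theorem \ref{thm:sharp}, not every pair of agents within range is linked. In \cite{source} all initially sensed pairs are linked, so all of them must have nearby goals. Deadlocks survive this stronger requirement.

\begin{theorem}\label{thm:sensed}
Let $n\ge2$. For every $\overline\gamma\in(0,1)$ there is a team with goal ratio $\gamma\le\overline\gamma$ and a deadlock $x$ such that:
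\begin{enumerate}
\item all ranges equal $d$, and distinct agents $i,j$ are linked if and only if $\|x_i-x_j\|\le d$;
\item for some $r>0$, the straight motion from $x$ to $g$ keeps every two agents more than $2r$ apart.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sensed}.
\end{proof}

\begin{remark}
Give the agents of Theorem \ref{thm:sensed} bodies of radius $r$ and sensing range $d+\varepsilon$, with $\varepsilon$ small, in a large workspace whose obstacles are far away. Without disturbances, $x$ is then a feasible initial condition in the sense of \cite{source}. The team stays at rest if collision constraints are added to \eqref{eq:ocp}, since the constant plans remain feasible. By Lemma \ref{lem:blocked}, it also stays at rest if the running error in \eqref{eq:cost} is measured from $g_i$. If small terminal balls around the goals are imposed, the first agent outside its ball has no feasible plan. Hence the initial feasibility assumed in \cite{source} cannot in general be obtained by a round robin started from rest.
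\end{remark}

\section{An Illustrative Example}\label{sec:example}

Small teams can already be deadlocked when $\gamma$ is close to one. Take $N=6$ agents in the plane, all with range $1$. Let $x_1,x_2,x_3$ form an equilateral triangle of side $1$ centered at the origin, and prolong its sides by setting
\[
x_4=2x_1-x_2,\qquad x_5=2x_2-x_3,\qquad x_6=2x_3-x_1.
\]
The pairs within range are the three sides and the pairs $\{i,i+3\}$, $i=1,2,3$. We take them as links, and all six are taut. The goals are
\[
g_{i+3}=x_{i+3},\qquad g_i=\frac{x_{i+3}}{1+\sqrt3},\qquad i=1,2,3.
\]
The outer agents form an equilateral triangle of circumradius $\sqrt{7/3}$. Hence the goals of any two neighbors are $\gamma=\sqrt7/(1+\sqrt3)\approx0.968$ apart.

The outer agents are at their goals, and each inner agent is the midpoint of two taut neighbors. So $x$ is a deadlock. Moving the three inner agents together toward their goals would slacken all six links, but none of the three can move alone.

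\section{Conclusions}\label{sec:concl}

For undisturbed single-integrator point agents with prescribed links and isotropic costs, round-robin predictive control without a terminal set converges from every admissible configuration when $\gamma\le\frac12N^{-1/3}$. In dimension at least two, this order is optimal when the ranges may differ slightly. Two questions remain open. The first is the optimal exponent for identical ranges, or for links determined by initial sensing. The second is whether, for small $\gamma$, deadlocks can attract an open set of initial configurations.

\appendices

\section{Proof of Lemma \ref{lem:blocked}}\label{app:blocked}

If \eqref{eq:bary} holds, then expanding the squares around $x_i$ gives, for every $y\in\mathbb{R}^n$,
\[
a_i\big(\|y-g_i\|^2-\|x_i-g_i\|^2\big)+\sum_{j\in\mathcal T_i(x)}\pi_{ij}\big(\|y-x_j\|^2-d_{ij}^2\big)=\|y-x_i\|^2.
\]
If $y\neq x_i$ respects the links of agent $i$, the sum is nonpositive and the right-hand side is positive. Thus $\|y-g_i\|>\|x_i-g_i\|$. If $i$ is not blocked, we obtain $\nu$ by strictly separating $x_i$ from the compact convex set in Definition \ref{def:deadlock}. \qed

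\section{Feasibility and Convergence Analysis: Proof of Lemma \ref{lem:loop}}\label{app:loop}

\textbf{Part 1.} We claim that the plans currently held by the agents always form an admissible configuration at every $s\in[0,T_p]$. This is true of the initial constant plans. It is preserved by each update \eqref{eq:ocp}, since $d_{ij}=d_{ji}$, and by the shift \eqref{eq:shift}. In particular, $\widehat x_i^k$ is feasible when agent $i$ takes its turn.

In terms of $u=\dot y\in L^2$, the feasible set of \eqref{eq:ocp} is closed, bounded and convex. The cost is $R_i\|u\|_2^2$ plus a continuous convex function. Hence the minimizer exists and is unique, and strong convexity gives
\begin{equation}\label{eq:gain}
\Delta_i^k\triangleq J_i(\widehat x_i^k)-J_i(\overline x_i^k)\ge R_i\|\overline u_i^k-\widehat u_i^k\|_2^2,
\end{equation}
where $\overline u_i^k$ and $\widehat u_i^k$ are the derivatives of the two plans.

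\textbf{Part 2.} Suppose that the team is in a deadlock and all plans are constant. By Lemma \ref{lem:blocked}, every feasible plan of agent $i$ costs at least $P_i\|e_i\|^2$, which is the cost of its constant plan. By uniqueness the agent keeps that plan, and the claim follows by induction.

\textbf{Part 3.} The shift keeps the endpoint of a plan, removes an initial piece, and appends a piece on which the integrand of \eqref{eq:cost} vanishes. Thus $J_i(\widehat x_i^{k+1})\le J_i(\overline x_i^k)$. Since $J_i(\widehat x_i^0)=P_i\|e_i(0)\|^2$, it follows that
\begin{equation}\label{eq:sum}
\sum_k\Delta_i^k<\infty,\qquad \|\overline x_i^k(T_p)-g_i\|\le\|e_i(0)\|.
\end{equation}
We have $\widehat u_i^k=\mathsf S\,\overline u_i^{k-1}$, where $\mathsf S$ shifts a signal to the left by $h$ and pads it with zero. This operator does not increase the $L^2$ norm, and $\mathsf S^L=0$ for $L=\lceil T_p/h\rceil$. For $k\ge L$, therefore,
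\[
\|\overline u_i^k\|_2\le\sum_{l=0}^{L-1}\|\overline u_i^{k-l}-\widehat u_i^{k-l}\|_2,
\]
and the right-hand side tends to zero by \eqref{eq:gain} and \eqref{eq:sum}. So both $\overline x_i^k-x_i(t_k)$ and $\widehat x_i^k-x_i(t_k)$ tend to zero uniformly, and their derivatives tend to zero in $L^2$. With \eqref{eq:sum}, this proves the bound on the upper limit. It also shows that $x(t)$ and $x(t_k)$ have the same accumulation points.

Let $x(t_k)\to x^\star$ along a subsequence. Then $x^\star$ is admissible. Suppose that some agent $i$ is not blocked in $x^\star$, and take $\nu$ from Lemma \ref{lem:blocked}. For $0<\theta\le\widetilde u_i$, consider the plan
\[
y^k(s)=\widehat x_i^k(s)+\sigma(s)\nu,\qquad \sigma(s)=\theta\,(s-T_p+h)_+\le\theta h.
\]
It satisfies the input bound because $\widehat x_i^k$ is constant on $[T_p-h,T_p]$. Along the subsequence, the plans $y_j$ in \eqref{eq:ocp} converge uniformly to $x_j^\star$. Moreover,
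\[
\|y^k-y_j\|^2=\|\widehat x_i^k-y_j\|^2-\sigma\big(2\langle\nu,y_j-\widehat x_i^k\rangle-\sigma\big).
\]
Take $\theta$ so small that $\theta h<\langle\nu,x_j^\star-x_i^\star\rangle$ for $j\in\mathcal T_i(x^\star)$, and $\theta h<d_{ij}-\|x_i^\star-x_j^\star\|$ for the other neighbors. For large $k$ in the subsequence, the links of the first kind hold by the displayed identity and the feasibility of $\widehat x_i^k$. Those of the second kind hold by the triangle inequality. Thus $y^k$ is feasible, and
\[
\Delta_i^k\ge J_i(\widehat x_i^k)-J_i(y^k)\longrightarrow 2P_i\theta h\langle\nu,g_i-x_i^\star\rangle-c\,\theta^2,
\]
where $c$ does not depend on $\theta$. The limit is positive for small $\theta$, which contradicts \eqref{eq:sum}. Hence every agent is blocked in $x^\star$. \qed

\section{Proof of Lemma \ref{lem:far}}\label{app:far}

Every blocked agent $i$ with $e_i\ne0$ has a neighbor $j\in\mathcal T_i(x)$ such that
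\begin{equation}\label{eq:succ}
\langle e_i,x_j-x_i\rangle\ge0.
\end{equation}
Otherwise, $g_i-x_i=-e_i$ and all the vectors $x_j-x_i$, $j\in\mathcal T_i(x)$, would have negative inner product with $e_i$, contradicting \eqref{eq:bary}. For this neighbor,
\begin{equation}\label{eq:step}
e_j=e_i+(x_j-x_i)-(g_j-g_i),\qquad\|x_j-x_i\|\ge d,\qquad\|g_j-g_i\|\le\gamma d.
\end{equation}
Let $i$ attain $\rho=\max_i\|e_i\|>0$. Then $\rho\ge\|e_j\|\ge\sqrt{\rho^2+d^2}-\gamma d$, which rearranges to \eqref{eq:far}. If $n=1$, the same argument gives $\rho\ge\rho+d-\gamma d$, which is impossible.

Finally, \eqref{eq:succ} and \eqref{eq:step} imply $\langle e_j,x_j-x_i\rangle>0$. Hence $e_j\ne0$, and the neighbor that \eqref{eq:succ} supplies for $j$ differs from $i$. Repeating this step yields an infinite walk that never immediately retraces an edge. So $\mathcal G$ contains a cycle. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

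Scale lengths so that $d=1$. Let $x$ be a deadlock, and fix coefficients \eqref{eq:bary} for every agent.

\textbf{Step 1: a martingale.} Define a Markov chain $(X_t)$ whose states are the agents together with an absorbing copy $i^\dagger$ of each agent $i$. From $i$, the chain moves to $j\in\mathcal T_i(x)$ with probability $\pi_{ij}$, and to $i^\dagger$ with probability $a_i$. Put $\varphi(i)=x_i$ and $\varphi(i^\dagger)=g_i$. By \eqref{eq:bary}, $\varphi(X_t)$ is a bounded martingale. It converges by Property \ref{prop:mart}, and each move between two agents changes it by at least $1$ in norm. The absorption time $\tau$ is therefore almost surely finite.

Start the chain at an agent $o$. Let $H$ be the largest hop distance from $o$ of an agent that it visits, and put $S(o)=\mathbb{E}H$. The final value $\varphi(X_\tau)$ is the goal of an agent at most $H$ hops from $o$, so
\begin{equation}\label{eq:end}
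\mathbb{E}\|\varphi(X_\tau)-g_o\|\le\gamma S(o).
\end{equation}
Since $\mathbb{E}\varphi(X_\tau)=x_o$, we get $\|e_o\|\le\gamma S(o)$. From now on, let $o$ maximize $S(o)$, and write $S=S(o)$. Then all errors are at most $\gamma S$, and \eqref{eq:far} gives
\begin{equation}\label{eq:S}
1-\gamma^2\le2\gamma^2S.
\end{equation}
In particular, $S>0$. As $S\le D$, the diameter bound follows.

\textbf{Step 2: two independent copies.} Let $\mathcal V_l$ be the set of agents at hop distance $l$ from $o$. Let $\tau_l$ be the first time at which the chain is in $\mathcal V_l$ or has been absorbed. The chain cannot skip a layer, so $0=\tau_0\le\tau_1\le\dots\le\tau_{D+1}=\tau$. For $i\in\mathcal V_l$, put
\[
\mu_i=\mathbb{P}(X_{\tau_l}=i),\qquad b_i=\mu_i(1-a_i),
\]
and let $m_l=\mathbb{P}(H\ge l)$. To reach $\mathcal V_{l+1}$, the chain must reach $\mathcal V_l$ and survive the following step. Hence
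\begin{equation}\label{eq:layers}
m_{l+1}\le\sum_{i\in\mathcal V_l}b_i,\qquad S=\sum_{l\ge1}m_l.
\end{equation}

Let $Y_l=\varphi(X_{\tau_l})$. Using primes for an independent copy of the chain, define
\[
\Phi_l=\mathbb{E}\|Y_l-Y_l'\|.
\]
Then $\Phi_0=0$, and $\Phi_{D+1}\le2\gamma S$ by \eqref{eq:end}. Condition on the two histories up to the times $\tau_l$ and $\tau_l'$. By Property \ref{prop:mart}, the conditional mean of $Y_{l+1}-Y_{l+1}'$ is $Y_l-Y_l'$. By Jensen's inequality, the conditional mean of $\|Y_{l+1}-Y_{l+1}'\|$ is thus at least $\|Y_l-Y_l'\|$.

We gain more when both copies enter $\mathcal V_l$ at the same agent $i$, an event of probability $\mu_i^2$. On this event, $Y_l=Y_l'=x_i$ and $\tau_{l+1}\ge\tau_l+1$. Condition also on the next step of the first copy. The conditional mean of $Y_{l+1}-Y_{l+1}'$ becomes $\varphi(X_{\tau_l+1})-x_i$. With probability $1-a_i$ that step follows a taut link, and then this vector has norm at least $1$. Jensen's inequality now yields
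\[
\Phi_{l+1}-\Phi_l\ge\sum_{i\in\mathcal V_l}\mu_i^2(1-a_i)\ge\sum_{i\in\mathcal V_l}b_i^2.
\]
Summing over $l=0,\dots,D$, we obtain
\begin{equation}\label{eq:energy}
\sum_{i\in\mathcal V}b_i^2\le2\gamma S.
\end{equation}

\textbf{Step 3: the number of agents.} By \eqref{eq:layers}, the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
S^2\le\Big(\sum_ib_i\Big)^2\le N\sum_ib_i^2\le2\gamma NS.
\]
Thus $S\le2\gamma N$. All errors are therefore at most $2\gamma^2N$, and \eqref{eq:S} gives $1-\gamma^2\le4N\gamma^3$.

\textbf{Step 4: the width.} Let $\Sigma=\sum_{l\ge1}m_l^2$. Applying the Cauchy--Schwarz inequality to each layer in \eqref{eq:layers} gives $\Sigma\le W\sum_ib_i^2\le2\gamma WS$.

If the chain reaches $\mathcal V_l$, then $H-l$ is at most the largest hop distance from $X_{\tau_l}$ attained afterwards. The strong Markov property and the choice of $o$ imply
\[
\sum_{l'>l}m_{l'}=\mathbb{E}(H-l)_+\le m_lS.
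\]
Multiplying by $m_l$ and summing over $l\ge1$ gives $(S^2-\Sigma)/2\le S\Sigma$. Therefore $S^2\le(2S+1)\Sigma\le2\gamma WS(2S+1)$. Dividing by $S^2$ and using \eqref{eq:S}, we conclude that
\[
1\le2\gamma W\Big(2+\frac1S\Big)\le2\gamma W\Big(2+\frac{2\gamma^2}{1-\gamma^2}\Big)=\frac{4W\gamma}{1-\gamma^2}.
\]
This is the width bound. \qed

\section{Proof of Lemma \ref{lem:spiral}}\label{app:spiral}

Identify $\mathbb{R}^2$ with $\mathbb{C}$. For $\lambda=\alpha+\mathrm{i}$, consider the open rays
\begin{equation}\label{eq:rays}
\{1-s\lambda:s>0\},\qquad\{e^{3\pi\lambda/2}(1+s\lambda):s>0\}.
\end{equation}
When $\alpha=0$, they cross at a right angle at $1-\mathrm{i}$. Fix $\alpha>0$ so small that they still cross transversally at a point of modulus less than $2$, and that $e^{3\pi\alpha/2}<1+\eta$. All implied constants below depend only on $\alpha$. Set
\[
\omega=\frac{2\pi}{M},\qquad\beta=\sqrt{\frac{\alpha\omega}{1+\alpha^2}},\qquad m=\Big\lfloor\frac{3\pi}{2\beta}\Big\rfloor,\qquad z_{k,l}=e^{\lambda\beta k+\mathrm{i}\omega l}.
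\]
Then $\beta$ has order $M^{-1/2}$, $\omega$ has order $\beta^2$, and $m=O(\sqrt M)$.

\textbf{Part 1.} The edge vectors leaving $z_{k,l}$ have the form $z_{k,l}\,\xi_{\sigma\sigma'}$, where
\[
\xi_{\sigma\sigma'}=e^{\sigma\lambda\beta+\sigma'\mathrm{i}\omega}-1=\sigma\lambda\beta+\sigma'\mathrm{i}\omega+\tfrac12\lambda^2\beta^2+O(\beta^3),\qquad\sigma,\sigma'\in\{\pm1\}.
\]
Since $\operatorname{Im}(\mathrm{i}/\lambda)=\alpha/(1+\alpha^2)$, we have
\[
\operatorname{Re}\frac{\xi_{\sigma\sigma'}}{\lambda\beta}=\sigma+O(\beta),\qquad
\operatorname{Im}\frac{\xi_{\sigma\sigma'}}{\lambda\beta}=\Big(\sigma'+\frac12\Big)\beta+O(\beta^2).
\]
For large $M$, each open quadrant thus contains one of the four numbers $\xi_{\sigma\sigma'}/(\lambda\beta)$. Consequently, every vertex with $0<k<m$ lies in the interior of the convex hull of its four neighbors. Also, $\xi_{\sigma+}$ and $\xi_{\sigma-}$ are not parallel, for either sign $\sigma$.

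For the vertices with $k=0$ or $k=m$, consider the rays
\[
1-s\,\frac{\xi_{++}+\xi_{+-}}{2\beta},\qquad
e^{\lambda\beta m}\Big(1-s\,\frac{\xi_{-+}+\xi_{--}}{2\beta}\Big),\qquad s>0.
\]
As $M\to\infty$, their initial points and direction vectors converge to those of \eqref{eq:rays}. For large $M$ they therefore meet at a point $G$ with $|G|<2$. Define
\[
g_{k,l}=Ge^{\mathrm{i}\omega l}
\]
for all vertices. When $k\in\{0,m\}$, the vector $g_{k,l}-z_{k,l}$ is a negative multiple of the sum of the two edge vectors at $z_{k,l}$. These two vectors are not parallel, so $z_{k,l}$ is interior to the triangle formed by its goal and its two neighbors.

\textbf{Part 2.} An edge between levels $k$ and $k+1$ has length $e^{\alpha\beta k}|\lambda|\beta(1+O(\beta))$, where $0\le\beta k\le3\pi/2$. For large $M$, the shortest length $\ell$ is at least $\beta/2$, and the longest is at most $(1+\eta)\ell$. The goals of adjacent vertices differ by at most $2\omega$, which is $O(M^{-1/2}\ell)$.

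\textbf{Part 3.} The vertices of level $k$ are distinct points on the circle of radius $e^{\alpha\beta k}$. For large $M$ we have $\operatorname{Re}\xi_{+\pm}=\alpha\beta+O(\beta^2)>0$, so the modulus increases strictly along each edge from level $k$ to level $k+1$. It thus suffices to exclude intersections in the open annulus between two consecutive levels. By similarity, we may take $k=0$.

For $1\le\varrho\le e^{\alpha\beta}$, let $\phi_\pm(\varrho)$ be the argument of the point of modulus $\varrho$ on the edge from $z_{0,0}$ to $z_{1,\pm1}$, chosen continuously with $\phi_\pm(1)=0$. The $M$ edges in the annulus meet the circle of radius $\varrho$ at the arguments
\begin{equation}\label{eq:args}
\phi_\pm(\varrho)+2\omega j,\qquad 0\le j<M/2.
\end{equation}
The difference $\phi_+-\phi_-$ equals $0$ at the inner radius and $2\omega$ at the outer radius. It takes neither value in between. Otherwise the two edges leaving $z_{0,0}$, or the two edges arriving at $z_{1,1}$, would meet twice, although they are not parallel. By continuity, $0<\phi_+-\phi_-<2\omega$ on the open interval. The arguments \eqref{eq:args} are therefore distinct modulo $2\pi$. \qed

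\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Place the drawing of Lemma \ref{lem:spiral} in a plane of $\mathbb{R}^n$. At each $z_v$, put a \emph{junction agent} with goal $g_v$ and range $(1+\eta)\ell/2$. At the midpoint of each edge $\{v,w\}$, put an agent with goal $(g_v+g_w)/2$ and range $\|z_v-z_w\|/2$, and link it to the two junction agents at the ends of that edge. The resulting graph is planar, with maximum degree at most four, and every link is taut.

The junction agents are blocked by part 1 of the lemma. Every other agent is the midpoint of two taut neighbors, so it is blocked as well. By part 2, the ranges lie in $[d,(1+\eta)d]$ and $\gamma\le C_0M^{-1/2}$. Choose the smallest even $M$ that is large enough for the lemma and satisfies $C_0M^{-1/2}\le\overline\gamma$. Then $M=O(\overline\gamma^{\,-2})$ and $m=O(\overline\gamma^{\,-1})$. Since $\gamma<1$, no link is taut in $g$. Hence $x\ne g$, and $x$ is a deadlock.

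It remains to estimate $N$, $D$ and $W$. The hop distance in $\mathcal H_{m,M}$ is $\max\{|k-k'|,|l-l'|_M\}$, where $|\cdot|_M$ is the cyclic distance. Indeed, the two entries have the same parity, and each step changes both coordinates by one, with independently chosen signs. A sphere in this metric has at most $2(m+1)$ vertices at which the second entry attains the maximum, and at most $2(2m+1)$ at which the first does. It therefore has at most $6m+4$ vertices.

Assign each agent to a junction at most one hop away. Each junction receives at most five agents, and hop distances between junctions are twice those in $\mathcal H_{m,M}$. The agents at a given hop distance from a given agent are thus assigned to at most three spheres of $\mathcal H_{m,M}$. It follows that
\[
W\le15(6m+4),\qquad D\le\max\{2m,M\}+2,\qquad N\le\tfrac52(m+1)M,
\]
which gives the stated bounds. \qed

\section{Proof of Theorem \ref{thm:sensed}}\label{app:sensed}

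Put $\gamma_0=\overline\gamma/5$. Fix a drawing from Lemma \ref{lem:spiral} with $C_0M^{-1/2}\le\gamma_0$, and work in a plane of $\mathbb{R}^n$. We keep this drawing fixed and take the common range $d$ sufficiently small.

\textbf{Positions.} Consider an edge $\{v,w\}$ of length $\ell_{vw}$. Independently of $d$, choose a point $g_{vw}$ that is off the line through $z_v,z_w$ and within $\gamma_0\ell_{vw}$ of both $g_v$ and $g_w$. Such points exist near $(g_v+g_w)/2$. Let $K$ be the least integer with $2Kd>\ell_{vw}$. Let $z_{vw}$ be the point at distance $Kd$ from both $z_v$ and $z_w$, on the same side of the line as $g_{vw}$.

Replace the edge by the path formed by the two \emph{legs} $[z_v,z_{vw}]$ and $[z_w,z_{vw}]$. Place agents at spacing $d$ along each leg, with a single agent at each junction $z_v$ and at each corner $z_{vw}$. Link all pairs at distance at most $d$. As $d\to0$, each corner tends to the midpoint of its edge, and each path tends to that edge. By part 3 of the lemma, all positions are distinct for small $d$.

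\textbf{Goals.} On the half of the leg $[z_v,z_{vw}]$ next to $z_v$, assign the goal $g_v$. On the other half, interpolate linearly from $g_v$ to $g_{vw}$. Each half is longer than $\ell_{vw}/4$, so the goals of consecutive agents differ by at most $4\gamma_0d$.

For small $d$ the paths are nearly straight, and two agents on one path are linked only if they are consecutive. Now consider two different paths. Disjoint edges of the drawing are a positive distance apart. If two edges share an endpoint, then each of them, with its first quarter from that endpoint removed, is a positive distance from the other. Hence, for small $d$, linked agents on different paths lie on half-legs next to a common junction, and their goals coincide. The goal ratio is therefore at most $4\gamma_0<\overline\gamma$.

\textbf{Blocking.} Links between consecutive agents are taut. An agent in the interior of a leg is the midpoint of two taut neighbors, so it is blocked whatever its goal. At a junction, the directions of the legs tend to those of the original edges. The interior condition in part 1 of the lemma is open, so it still holds for small $d$.

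A corner $z_{vw}$ is close to the midpoint of $[z_v,z_w]$ and strictly on the side of $g_{vw}$. For small $d$ it lies in the interior of the triangle with vertices $z_v,z_w,g_{vw}$. Its taut links point toward $z_v$ and $z_w$, so it is blocked too.

\textbf{Collisions.} Fix such a $d$. The interior conditions at the junctions and corners, and the inequality $\gamma<\overline\gamma$, persist under small perturbations of the goals within the plane. Choose a perturbation for which $g_i-g_j$ is not a real multiple of $x_i-x_j$ for any $i\ne j$. This excludes only finitely many proper linear subspaces of goal configurations. Then $(1-s)(x_i-x_j)+s(g_i-g_j)$ is nonzero for all $s\in[0,1]$, and compactness provides the radius $r$. Finally, $x$ has taut links while $g$ has none, so $x$ is a deadlock. \qed

\end{document}
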